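# DLIF: Order-Optimal Forward-Only Influence Scoring on a Uniform Weight Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only data selection scores each candidate by a finite difference of its loss along one shared direction. In ZOIF (He et al., 2026), this stage takes two forward passes and its error vanishes with the step size. Quantized weights, however, cannot take arbitrarily small steps. We determine the cost of this stage when the $d$ weights lie on a uniform grid of spacing $h$, loss values are exact, the gradient has norm at most $G$, and the Hessian is $L_H$-Lipschitz. Let $\gamma=G/(L_Hh^2)$, and assume $d\ge14$ and $\sqrt d\le\gamma\le2^d$. Over unit directions, the worst-case root-mean-square error has a floor of order $L_Hh^2\sqrt d$. We propose DLIF, a randomized difference formula that all candidates share. At every accuracy above a constant multiple of the floor, DLIF uses the optimal number of passes up to a constant factor, even among adaptive randomized estimators. In particular, for large $d$ and $\gamma\ge d$, reaching that multiple of the floor takes $\Theta(\log\log\gamma)$ passes per candidate, whereas deterministic estimators need $\Omega(\sqrt d)$.

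## 1 Introduction

Influence functions (Koh and Liang, 2017) rank training samples by their local effect on a target loss. He et al. (2026) compute this ranking for large language models without backpropagation. The first two steps of their method, ZOIF, produce a direction $\Delta$ that approximates an inverse Hessian–vector product. The third step, which takes most of the running time, scores each candidate $z$ using

$$
\nabla\ell(\theta_0,z)^\top\Delta\approx\frac{\ell(\theta_0+\alpha\Delta,z)-\ell(\theta_0,z)}{\alpha}. \tag{1}
$$

Their Theorem 1 charges this step an error of $O(\alpha)+O(\alpha^2)$. With real-valued weights, two passes therefore give any desired accuracy.

Memory-constrained models, however, store their weights at low precision, and the ZOIF experiments themselves use bfloat16. The point $\theta_0+\alpha\Delta$ must then be rounded. A short step rounds back to $\theta_0$, while a step that moves all $d$ weights has length at least $\sqrt d$ grid spacings. Zeroth-order (ZO) optimizers can choose perturbations that suit the grid. Influence scoring does not have this freedom, because the target task prescribes $\Delta$.

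This leads to our question: *How accurately can a prescribed direction be scored at representable weights, and how many forward passes does that accuracy cost?*

We answer it up to constant factors for a uniform grid of spacing $h$ with exact loss values. We assume a gradient bound $G$ and an $L_H$-Lipschitz Hessian, with $d\ge14$ and $\gamma=G/(L_Hh^2)\in[\sqrt d,2^d]$. The results are unchanged if the Hessian norm is also bounded by any $M\ge\sqrt{GL_H}$.

Our estimator is DLIF (**D**ither-**L**adder **I**nfluence **F**unction scoring). It starts from a sparse random rounding of the direction, which has small truncation error but represents the direction poorly. It then removes the rounding error at successively finer resolutions. Each correction is built from symmetrically distributed grid vectors, so it adds no bias for any loss.

Under the assumptions above, our contributions are the following.

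- We show that DLIF attains root-mean-square error $O(L_Hh^2\sqrt d)$ for every unit direction with $O(\log\log\gamma)$ passes. No number of passes improves the order of this worst-case error.
- We prove a lower bound for adaptive randomized estimators that holds even for recovering the sign of a score. It matches the pass count of DLIF, up to a constant factor, at every accuracy above a constant multiple of the floor.
- We show that randomization is essential. For $\gamma\ge d$, a deterministic estimator needs $\Omega(\sqrt d)$ passes to reach the order of the floor.

## 2 Related Work

### 2.1 Forward-Only Estimation and Quantization

Ko et al. (2024) and He et al. (2026) score candidates by their change in loss under a shared parameter update. ZOIF regenerates its random perturbations from seeds, following Malladi et al. (2023). Feng et al. (2024) and Zhou et al. (2025) develop quantized forward-only training, and Shu and Zhu (2026) study the effect of quantizing the endpoints of a two-point ZO query. These three works concern optimization, where the method chooses its own directions.

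Classical analyses of numerical differentiation place the error in the function values and allow arbitrary query points (Moré and Wild, 2012; Berahas et al., 2022). We are not aware of earlier minimax bounds for a prescribed direction with queries restricted to a grid.

### 2.2 Dithering and Lower-Bound Techniques

Several of our tools are standard. A uniform dither makes a quantization error uniform (Schuchman, 1964). Rubin and Sellke (1986) showed that every mean-zero law on the line is the law of a sum of two symmetric variables, and we use an elementary integer instance of this fact. Telescoping over resolutions is the idea behind multilevel Monte Carlo (Giles, 2008). Our bias estimate is a Lindeberg argument (see Chatterjee, 2006).

The lower bound uses the principle that adaptivity does not help in linear Gaussian problems (Traub et al., 1988). It also uses a counting argument of the kind familiar from Diophantine approximation by rational subspaces (Schmidt, 1967).

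## 3 Background and Problem Setup

### 3.1 Shared-Direction Scoring

We take the direction $\Delta$ as given and write $v=\Delta/\|\Delta\|$. Norms without a subscript are Euclidean or operator norms. The *score* of a candidate is

$$
s(z)=\nabla\ell(\theta_0,z)^\top v .
$$

Step 3 of ZOIF estimates $-m_p\|\Delta\|\,s(z)$, where $m_p$ is the size of the proxy set. Our bounds convert to that scale on multiplication by $m_p\|\Delta\|$. We call a unit vector $v$ *flat* if $\|v\|_\infty\le2/\sqrt d$.

### 3.2 Forward Passes on a Grid

A forward pass chooses $x\in\mathbb Z^d$ and returns $\ell(\theta_0+hx,z)$ exactly. The grid is not clipped, and all other arithmetic is exact and free. An estimator knows $v$ and the problem constants. It may be randomized and may choose its queries adaptively.

**Definition 1.** An estimator has *accuracy* $\varepsilon$ for $v$ if its output satisfies

$$
\big(\mathbb E|\hat s(z)-s(z)|^2\big)^{1/2}\le\varepsilon\,L_Hh^2
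$$

for every loss obeying Assumptions 1 and 2 below. We write $Q(\varepsilon)$ for the least $k$ such that every unit $v$ has an estimator of accuracy $\varepsilon$ that makes at most $k$ passes.

An estimator has *rank* $k$ if it makes a bounded number of passes and its queries always span at most $k$ dimensions. Every $k$-pass estimator has rank $k$. Forward, central and higher-order differences along one grid vector have rank one.

## 4 Methodology

### 4.1 Decomposition of a Grid Difference

For $x\in\mathbb Z^d$, two passes give the central difference

$$
D_z(x)=\frac{\ell(\theta_0+hx,z)-\ell(\theta_0-hx,z)}{2h}.
$$

It equals $\nabla\ell(\theta_0,z)^\top x$ plus a remainder that is odd in $x$ and has cubic growth. A formula $\sum_l c_lD_z(x_l)$ must therefore meet two requirements.

- The combination $\sum_l c_lx_l$ must represent $v$ well.
- The remainders must be small, even though a good representation needs long vectors.

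If $x_l$ and $-x_l$ have the same law, the remainder has mean zero and only its fluctuation matters. DLIF uses a single short vector that lacks this symmetry. All its other vectors are symmetric.

### 4.2 DLIF: Dither-Ladder Influence Scoring

The *stochastic rounding* of a real vector rounds each coordinate independently to its floor or ceiling, preserving its mean.

#### 4.2.1 Step 1: Choosing the Resolutions

Given a target $\varepsilon\ge\sqrt d$, set $\lambda=\log_3(\varepsilon/\sqrt d)$ and $\alpha_0=1$. Define

$$
y_j=\log_3\frac{\alpha_j}{\sqrt d},\qquad
a_j=1+\Big\lfloor\frac{|y_{j-1}|+\lambda}{26}\Big\rfloor,\qquad
b_j=3^{a_j},\qquad
\alpha_j=b_j\alpha_{j-1}. \tag{2}
$$

Stop at the first $J\ge0$ with $\alpha_J\ge\gamma/\varepsilon$. The resolution grows slowly near $\sqrt d$, where the rounding of a flat direction changes from sparse to dense. It grows quickly on either side.

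#### 4.2.2 Step 2: Building the Ladder

Let $q_J$ be the stochastic rounding of $\alpha_Jv$. For $j=J,\dots,1$, put $B_j=\{-(b_j-1)/2,\dots,(b_j-1)/2\}$. Draw a dither $Z_j$ whose coordinates are independent and uniform on $B_j$ where $q_j$ is nonzero, and are zero elsewhere. Divide with remainder:

$$
q_j+Z_j=b_jq_{j-1}+W_j,\qquad q_{j-1}\in\mathbb Z^d,\quad W_j\in B_j^d. \tag{3}
$$

These identities telescope to

$$
\frac{q_J}{\alpha_J}=q_0+\sum_{j=1}^J\frac{W_j-Z_j}{\alpha_j}. \tag{4}
$$

#### 4.2.3 Step 3: Scoring the Candidates

Write $W_j=W_j'+W_j''$, where $W_j'$ keeps the coordinates with $|v_i|>(\alpha_jd)^{-1/3}$ and $W_j''$ keeps the rest. Split $Z_j$ in the same way. The estimate is

$$
\hat s(z)=D_z(q_0)+\sum_{j=1}^J\frac{D_z(W_j')+D_z(W_j'')-D_z(Z_j')-D_z(Z_j'')}{\alpha_j}. \tag{5}
$$

> **Algorithm 1: DLIF**
>
> **Input:** unit direction $v$, candidate pool, spacing $h$, ratio $\gamma$, target $\varepsilon$.
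>
> 1. Compute $\alpha_0,\dots,\alpha_J$ from (2).
> 2. Draw $q_J$. For $j=J,\dots,1$, draw $Z_j$ and obtain $q_{j-1},W_j$ from (3).
> 3. For each candidate $z$, return (5), using at most $8J+2$ forward passes.

**Remark 1.** The query points do not depend on the candidate. Each can be regenerated coordinate by coordinate from $v$ and a seed, and integer updates can be undone exactly. Beyond the weights, $v$, the seed and the schedule, it suffices to keep one running sum per candidate.

### 4.3 Theoretical Properties

We first determine the optimal number of passes and then treat three special classes of estimators. Appendix A contains all proofs. The letters $C,c$ denote positive absolute constants.

#### 4.3.1 The Optimal Number of Forward Passes

**Assumption 1.** $\|\nabla\ell(\theta_0,z)\|\le G$.

**Assumption 2.** The Hessian of $\ell(\cdot,z)$ is $L_H$-Lipschitz on $\mathbb R^d$.

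**Assumption 3.** $d\ge14$, and $\gamma=G/(L_Hh^2)$ satisfies $\sqrt d\le\gamma\le2^d$.

He et al. impose Assumption 1 and a version of Assumption 2 along their query segments. They also bound the Hessian norm by $M$. Our upper bounds do not need $M$, and every loss in our lower bounds has Hessian norm at most $\sqrt{GL_H}$.

For $\varepsilon\ge2\sqrt d$, define

$$
\rho=\frac{\varepsilon^2}{\min\{d,\gamma\}},\qquad
\Psi(\varepsilon)=\log\Big(2+\frac{\log\gamma}{\log\rho}\Big).
$$

**Theorem 1.** There is an absolute constant $C_0\ge2$ with the following property. Under Assumptions 1–3, if $C_0\sqrt d\le\varepsilon\le\gamma$, then Algorithm 1 has accuracy $\varepsilon$ for every unit $v$ and uses at most $C\,\Psi(\varepsilon)$ passes per candidate.

For $\varepsilon\ge\gamma$, the output zero already has accuracy $\varepsilon$.

**Theorem 2.** Under Assumption 3, there is a flat $v$ such that the following holds for every $k\ge1$. Put

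$$
\varepsilon_k=c\,\max\Big\{\sqrt d,\ \ \min\{d,\gamma\}^{1/(2-2^{-k})},\ \ \sqrt d\,(\gamma/d)^{3^{-k}}\Big\}.
$$

There are two distributions on losses satisfying Assumptions 1 and 2, with scores exactly $+\varepsilon_kL_Hh^2$ and $-\varepsilon_kL_Hh^2$. If a fair coin selects the distribution, no rank-$k$ estimator identifies it with probability above $2/3$. Hence no rank-$k$ estimator has accuracy below $\varepsilon_k/\sqrt3$.

If the third term in the maximum is omitted, these statements hold for every flat $v$.

**Corollary 3.** Under Assumptions 1–3, for $C_0\sqrt d\le\varepsilon<\gamma$,

$$
Q(\varepsilon)=\Theta\big(\Psi(\varepsilon)\big).
$$

In particular, if $\gamma\ge d>C_0^2$, then $Q(C_0\sqrt d)=\Theta(\log\log\gamma)$.

Thus, in the regime $\gamma\ge d$, no fixed number of passes stays within a constant factor of the floor as $\gamma$ grows. A doubly logarithmic number does.

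For ranking, take the median of $O(\log(2n/\delta))$ independent runs of DLIF. By the Chebyshev and Hoeffding inequalities, all $n$ scores are then within $2\varepsilon L_Hh^2$ of their targets with probability at least $1-\delta$. This preserves a top-ranked subset whose boundary gap exceeds $4\varepsilon L_Hh^2$. In the other direction, Theorem 2 shows that helpful and harmful candidates can be hard to distinguish even when the first two steps of ZOIF are exact.

#### 4.3.2 Unlimited, Rank-One and Deterministic Estimators

**Proposition 4.** Let Assumptions 1–3 hold.

1. For every unit $v$, the best accuracy with unlimited passes is $\Theta(\|v\|_1)$.
2. If $v$ is flat and $\gamma\le d$, the best rank-one accuracy is $\Theta(\sqrt d+\gamma^{2/3})$. Two passes attain this order.
3. If $v$ is flat, no deterministic $k$-pass estimator has accuracy below $c\min\{\gamma,d/k\}$.

**Remark 2.** The lower bounds in Proposition 4, and Theorem 2 without its third term, use only one property of the grid: a weight that moves must move by at least $h$. They therefore also hold for bfloat16 weights that are normal numbers of magnitude at least $2^8h$. The upper bounds and the third term are proved for the uniform grid only.

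## 5 Comparison of Estimators

Table 1 specializes the results to flat directions and $\gamma=d$. In this case the floor has order $G/\sqrt d$. The first row includes (1) with rounding to the nearest grid point, for any choice of $\alpha$. Its worst-case error has the same order as that of always answering zero.

| Estimator class | Passes per candidate | Best worst-case error |
|---|---|---|
| Deterministic | $O(1)$ | $\Theta(G)$ |
| Randomized, rank one | $2$ or more | $\Theta(Gd^{-1/3})$ |
| Randomized, adaptive | $k$ | $\Omega\big(Gd^{-1/2+1/(2^{k+2}-2)}\big)$ |
| DLIF | $O(\log\log d)$ | $\Theta(Gd^{-1/2})$ |
| Any | unlimited | $\Theta(Gd^{-1/2})$ |

*Table 1: Root-mean-square score error for flat directions when $G=L_Hh^2d$ and $d$ is large.*

## 6 Conclusion

On a uniform weight grid with exact loss values, shared-direction scoring has a worst-case error floor of order $L_Hh^2\sqrt d$. Under Assumptions 1–3, DLIF reaches every accuracy above a constant multiple of this floor with an order-optimal number of passes. The constants are not optimized, and we have not tested the method on language models. Rounding inside the forward pass, clipping, and matching upper bounds for floating-point formats are not covered.

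## References

- A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg. 2022. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Foundations of Computational Mathematics*, 22.
- S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.
- S. Chatterjee. 2006. A generalization of the Lindeberg principle. *Annals of Probability*, 34.
- C. Feng et al. 2024. Stepping forward on the last mile. *NeurIPS*.
- M. B. Giles. 2008. Multilevel Monte Carlo path simulation. *Operations Research*, 56.
- L. He, Y. Jiang, H. Ye, and X. Chang. 2026. ZOIF: Zeroth-order influence function estimation for LLM data selection using only forward passes. arXiv:2610.15336.
- M. Ko et al. 2024. The mirrored influence hypothesis: Efficient data influence estimation by harnessing forward passes. *CVPR*.
- P. W. Koh and P. Liang. 2017. Understanding black-box predictions via influence functions. *ICML*.
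- S. Malladi et al. 2023. Fine-tuning language models with just forward passes. *NeurIPS*.
- J. J. Moré and S. M. Wild. 2012. Estimating derivatives of noisy simulations. *ACM Transactions on Mathematical Software*, 38.
- H. Rubin and T. Sellke. 1986. On the distributions of sums of symmetric random variables and vectors. *Annals of Probability*, 14.
- W. M. Schmidt. 1967. On heights of algebraic subspaces and Diophantine approximations. *Annals of Mathematics*, 85.
- L. Schuchman. 1964. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12.
- Y. Shu and Z. Zhu. 2026. Compander-aligned query geometry for quantized zeroth-order optimization. arXiv:2605.10673.
- J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. 1988. *Information-Based Complexity*. Academic Press.
- J. Zhou et al. 2025. QuZO: Quantized zeroth-order fine-tuning for large language models. arXiv:2502.12346.

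## Appendix A: Theoretical Results and Proofs

### A.1 Notation for the Proofs

Put $f(x)=\ell(\theta_0+hx,z)/(L_Hh^3)$ and $g=\nabla f(0)$. Assumptions 1 and 2 say that $\|g\|\le\gamma$ and that $\nabla^2f$ is $1$-Lipschitz. We call such an $f$ *admissible*. Accuracy $\varepsilon$ means estimating $\langle g,v\rangle$ with $L^2$ error at most $\varepsilon$ from values of $f$ on $\mathbb Z^d$.

Define

$$
r(x)=\tfrac12\big(f(x)-f(-x)\big)-\langle g,x\rangle .
$$

Both $r$ and $\nabla^2r$ are odd, $\nabla^2r$ is $1$-Lipschitz, and $\nabla r(0)=0$. Hence

$$
\|\nabla^2r(x)\|\le\|x\|,\qquad
\|\nabla r(x)\|\le\tfrac12\|x\|^2,\qquad
|r(x)|\le\tfrac16\|x\|^3. \tag{6}
$$

Let $Y^{(i)}$ denote $Y$ with coordinate $i$ set to zero. For $Y$ with independent coordinates, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

$$
\operatorname{Var}\phi(Y)\le\sum_i\mathbb E\big(\phi(Y)-\phi(Y^{(i)})\big)^2. \tag{7}
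$$

### A.2 Proof of Theorem 1

By (4) and (5), the normalized error of DLIF is

$$
\underbrace{\Big\langle g,\frac{q_J}{\alpha_J}-v\Big\rangle}_{\text{Term A}}
+\underbrace{r(q_0)}_{\text{Term B}}
+\underbrace{\sum_{j=1}^J\frac{r(W_j')+r(W_j'')-r(Z_j')-r(Z_j'')}{\alpha_j}}_{\text{Term C}} .
$$

We bound the terms separately in $L^2$, so dependence between them does not matter.

#### A.2.1 The Ladder and the Fluctuation of Remainders

**Lemma 5.** Each $q_j$ is distributed as the stochastic rounding of $\alpha_jv$. Each of $W_j$ and $Z_j$ has independent symmetric coordinates bounded by $b_j$, and its $i$th coordinate is nonzero with probability at most $\alpha_j|v_i|$.

*Proof.* Different coordinates use independent randomness. Fix $i$ and condition on $q_{j,i}$. If $q_{j,i}=0$, then $W_{j,i}=Z_{j,i}=0$. Otherwise both are uniform on $B_j$, because translation permutes the residues modulo $b_j$.

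By (3), $q_{j-1,i}$ has conditional mean $q_{j,i}/b_j$ and differs from that mean by less than one. Downward induction on $j$ shows that $q_{j,i}$ has mean $\alpha_jv_i$ and lies between the floor and ceiling of $\alpha_jv_i$. In particular, $\mathbb P(q_{j,i}\ne0)\le\mathbb E|q_{j,i}|=\alpha_j|v_i|$. ∎

**Lemma 6.** Let $Y\in\mathbb Z^d$ have independent coordinates with $|Y_i|\le b$, where $b\ge1$. Suppose that $p_i=\mathbb P(Y_i\ne0)$ satisfies $\max_ip_i\le p$ and $\sum_ip_i\le N$, where $N\ge1$. Then

$$
\big(\operatorname{Var}r(Y)\big)^{1/2}\le Cb^3N. \tag{8}
$$

If every coordinate is symmetric, then

$$
\|r(Y)\|_{L^2}\le Cb^3N\big(p^{1/2}+N^{-1/4}\big). \tag{9}
$$

*Proof.* Put $H_i=\partial_{ii}r(Y^{(i)})$. Taylor expansion in coordinate $i$ gives

$$
|r(Y)-r(Y^{(i)})|\le\mathbf 1_{\{Y_i\ne0\}}\Big(b\,|\partial_ir(Y^{(i)})|+\tfrac{b^2}2|H_i|+\tfrac{b^3}6\Big).
$$

The indicator is independent of the expression in parentheses, so it contributes a factor $p_i$ to the expected square. After extracting this factor, apply the bound

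$$
|\partial_ir(Y^{(i)})|\le|\partial_ir(Y)|+b|H_i|+b^2/2 .
$$

Inequality (7) then yields

$$
\operatorname{Var}r(Y)\le C\Big(b^2p\,\mathbb E\|\nabla r(Y)\|^2+b^4N\max_i\mathbb EH_i^2+b^6N\Big).
$$

The number of nonzero coordinates has second moment at most $N^2+N$. By (6), $\mathbb E\|\nabla r(Y)\|^2\le b^4N^2$. Therefore

$$
\operatorname{Var}r(Y)\le C\Big(b^6pN^2+b^4N\max_i\mathbb EH_i^2+b^6N\Big). \tag{10}
$$

Since $\mathbb EH_i^2\le\mathbb E\|Y\|^2\le b^2N$, taking $p=1$ proves (8).

Now suppose the coordinates are symmetric. Fix $i$ and write $H_i=\phi(Y)$. The function $\phi$ is odd and $1$-Lipschitz, so $\mathbb E\phi(Y)=0$. Let $d_{\mathrm H}$ be Hamming distance on $\mathbb Z^d\cap[-b,b]^d$. For $t>0$ and $x,x'$ in this set,

$$
|\phi(x)-\phi(x')|\le2b\sqrt{d_{\mathrm H}(x,x')}\le bt+\frac bt\,d_{\mathrm H}(x,x').
$$

It follows that $\tilde\phi(x)=\min_{x'}\{\phi(x')+(b/t)\,d_{\mathrm H}(x,x')\}$ satisfies $\phi-bt\le\tilde\phi\le\phi$. Changing one coordinate changes $\tilde\phi$ by at most $b/t$, so (7) gives $\operatorname{Var}\tilde\phi(Y)\le b^2N/t^2$. With $t=N^{1/4}$,

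$$
\|H_i\|_{L^2}\le bt+b\sqrt N/t=2bN^{1/4}.
$$

Substituting in (10) and using $\mathbb Er(Y)=0$ proves (9). ∎

#### A.2.2 Representation Error (Term A)

The coordinates of $q_J-\alpha_Jv$ are independent and centered, with variance at most $1/4$. Thus

$$
\|\text{Term A}\|_{L^2}\le\frac{\gamma}{2\alpha_J}\le\frac\varepsilon2 .
$$

#### A.2.3 The Coarsest Query (Term B)

**Lemma 7.** Let $q$ be the stochastic rounding of $u\in[-1,1]^d$, and let $N\ge\max\{1,\|u\|_1\}$. Then

$$
\|r(q)\|_{L^2}\le CN(1+\|u\|).
$$

*Proof.* Inequality (8) bounds the standard deviation, so it remains to bound the mean. For $t\in[0,1]$, let $Y=Y(t)$ have independent coordinates with

$$
\mathbb P(Y_i=\pm1)=\frac{|u_i|\pm tu_i}{2},\qquad\mathbb P(Y_i=0)=1-|u_i| .
$$

Then $\mathbb Er(Y(0))=0$ by symmetry, and $Y(1)$ has the law of $q$. For every $t$ we have $\mathbb E\|Y\|^2\le N$. Differentiating the product law gives

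$$
\frac{d}{dt}\mathbb Er(Y)=\sum_i\frac{u_i}2\,\mathbb E\big[r(Y^{(i)}+e_i)-r(Y^{(i)}-e_i)\big].
$$

The second-order terms cancel, so the bracket differs from $2\partial_ir(Y^{(i)})$ by at most $1/3$. By (6) and independence,

$$
\mathbb E|\partial_ir(Y^{(i)})-\partial_ir(Y)|\le|u_i|\,\mathbb E\big(\|Y^{(i)}\|+1\big)\le2|u_i|\sqrt N .
$$

Also $|\langle u,\mathbb E\nabla r(Y)\rangle|\le\|u\|N/2$. Hence

$$
\Big|\frac d{dt}\mathbb Er(Y)\Big|\le\frac{\|u\|N}2+2\|u\|^2\sqrt N+\frac N6\le3N(1+\|u\|),
$$

where the last step uses $\|u\|\le\sqrt N$. Integrate over $t$. ∎

Lemmas 5 and 7, with $u=v$ and $N=\sqrt d$, give $\|\text{Term B}\|_{L^2}\le C\sqrt d$.

#### A.2.4 The Corrections (Term C)

Fix $j\ge1$. Put $\beta=\alpha_j/\sqrt d=3^{y_j}$, and let $Y$ be $W_j$ or $Z_j$. By Lemma 5, inequality (9) applies to its two parts $Y'$ and $Y''$.

Suppose first that $\beta\le1$. The splitting threshold equals $\beta^{-1/3}d^{-1/2}$, and $\alpha_j\sqrt d=\alpha_j^2/\beta\ge1/\beta$.

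- On the coordinates kept by $Y'$, we have $\sum|v_i|\le\beta^{1/3}\sqrt d\sum v_i^2\le\beta^{1/3}\sqrt d$. Take $p=1$ and $N=\alpha_j\sqrt d\,\beta^{1/3}\ge1$.
- For $Y''$, take $p=\beta^{2/3}$ and $N=\alpha_j\sqrt d$. Then $p^{1/2}+N^{-1/4}\le2\beta^{1/4}$.

After division by $\alpha_j$, each part contributes at most $Cb_j^3\beta^{1/4}\sqrt d$.

If $\beta>1$, take $p=1$ and $N=d$ for both parts. Each then contributes at most $Cb_j^3\beta^{-1}\sqrt d$.

In either case, the $j$th summand of Term C has norm at most $C\sqrt d\;3^{3a_j-|y_j|/4}$. Since $y_j=y_{j-1}+a_j$, the schedule (2) gives

$$
3a_j-\frac{|y_j|}4\le\frac{13}4a_j-\frac{|y_{j-1}|}4\le\frac{13}4+\frac\lambda8-\frac{|y_{j-1}|}8 .
$$

The $y_j$ increase by at least one at each step, so $\sum_j3^{-|y_j|/8}\le C$. Therefore

$$
\|\text{Term C}\|_{L^2}\le C\sqrt d\,(\varepsilon/\sqrt d)^{1/8}.
$$

For large enough $C_0$, Terms B and C together have norm at most $\varepsilon/2$. With Term A, this proves the accuracy claim.

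#### A.2.5 The Number of Passes

If $J=0$, the algorithm uses two passes. Otherwise put $w_j=26+\lambda+|y_j|$. For $0\le j<J$, the stopping rule gives

$$
-\log_3\sqrt d\le y_j<\log_3(\gamma/d)-\lambda .
$$

Recall that $\varepsilon\le\gamma$ and $\log_3\rho=2\lambda+\max\{0,\log_3(d/\gamma)\}$. It follows that

$$
26+\tfrac12\log_3\rho\le w_j\le26+\log_3\gamma\qquad(0\le j<J).
$$

By (2), $a_j\ge w_{j-1}/52$. Thus $w_j\le\frac{51}{52}w_{j-1}$ when $y_j\le0$, and $w_j\ge\frac{53}{52}w_{j-1}$ when $y_{j-1}\ge0$. At most one step falls in neither case. The sequence therefore decreases geometrically and then increases geometrically within the displayed interval. This gives $8J+2\le C\Psi(\varepsilon)$. ∎

### A.3 Proof of Theorem 2

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $\chi(x)=\varphi(\|x\|^2)$ and

$$
F_{a,R}(x)=\langle a,x\rangle\,\chi(x/R).
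$$

The first three derivatives of $\chi$ have operator norms bounded independently of the dimension. Hence there is an absolute constant $A\ge2$ with

$$
\|\nabla^3F_{a,R}\|\le A\|a\|/R^2. \tag{11}
$$

This third derivative vanishes outside the shell $R/2<\|x\|<R$.

Set $K=800A$, take $c=1/(8000K)$ in the theorem, and write $\varepsilon=\varepsilon_k$. Each term in the maximum is at most $\gamma$, so $4K\varepsilon\le\gamma$.

#### A.3.1 The Error Floor

If $\varepsilon\le\|v\|_1/A$, consider

$$
f_\pm(x)=\pm\frac{\varepsilon}{\|v\|_1}\sum_i\operatorname{sign}(v_i)\,x_i\,\varphi(x_i^2). \tag{12}
$$

The Hessians are diagonal. By (11) in dimension one, they are $1$-Lipschitz and have norm at most $1$. The gradients at zero have norm at most $\sqrt d/A\le\gamma$. Both functions vanish on $\mathbb Z^d$, and their scores are $\pm\varepsilon$.

A flat vector has $\|v\|_1\ge1/\|v\|_\infty\ge\sqrt d/2$. So (12) proves the theorem when $\varepsilon\le\sqrt d/(2A)$. From now on we assume the opposite inequality. Then $K\varepsilon\ge\sqrt d$, and the maximum in the theorem exceeds $2\sqrt d$.

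#### A.3.2 Hiding the Sign across Scales

**Lemma 8.** Let $\Xi$ be a standard Gaussian vector, and let $f_\sigma(x)=\sigma a(x)+\langle b(x),\Xi\rangle$ for $\sigma=\pm1$. Suppose that for every finite query set $X$ spanning at most $k$ dimensions, there is a vector $\Xi_X$ with $\|\Xi_X\|\le\eta$ and $a(x)=\langle b(x),\Xi_X\rangle$ on $X$. Then the transcripts of a rank-$k$ estimator under the two signs have total variation distance at most $\eta$.

*Proof.* Fix the estimator's own randomness. Apply Gram–Schmidt to $b(x_1),b(x_2),\dots$, and let $X$ be the final query set.

If $b(x_t)$ is a linear combination of its predecessors, then $a(x_t)$ is the same combination of theirs. The answer is then determined by the past in the same way under both signs.

Otherwise, let $u_t$ be the new unit vector. Given the past, the answer is equivalent to $\sigma\mu_t+\langle u_t,\Xi\rangle$, where $\mu_t=\langle u_t,\Xi_X\rangle$. The number $\mu_t$ is a linear combination of $a(x_1),\dots,a(x_t)$ determined by the first $t$ queries. Since $u_t$ is orthogonal to all directions observed earlier, the conditional law of this observation is $\mathcal N(\sigma\mu_t,1)$.

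Bessel's inequality gives $\sum_t\mu_t^2\le\eta^2$ in every run. By the chain rule, the Kullback–Leibler divergence is $\mathbb E\sum_t2\mu_t^2\le2\eta^2$. Pinsker's inequality completes the proof. ∎

For a subspace $U$, let $P_U$ be the orthogonal projection onto $U$, and put

$$
\kappa(U)=\frac{\|P_Uv\|}{\|P_{U^\perp}v\|}\in[0,\infty].
$$

This quantity is nondecreasing under inclusion of subspaces.

**Lemma 9.** Either the conclusion of Theorem 2 holds for $v$ and $\varepsilon$, or there are linearly independent $x_1,\dots,x_{k'}\in\mathbb Z^d$, with $k'\le k$, such that

$$
\min\{n_{t+1},\gamma\}\le4K\varepsilon\max\big\{1,\sqrt d\,\kappa(U_t)\big\}\qquad(0\le t\le k'). \tag{13}
$$

Here $U_t=\operatorname{span}(x_1,\dots,x_t)$, $n_t=\|x_t\|^2$, and $n_{k'+1}=\infty$.

*Proof.* **Construction.** Let $R_j^2=4^jK\varepsilon$, and let $m$ be the largest index with $R_m^2\le\gamma$. Then $1\le m\le d$. Write $\chi_j(x)=\chi(x/R_j)$ and $P=I-vv^\top$. For $1\le j\le m$, draw independent standard Gaussians $\xi_j\in\mathbb R$ and $\zeta_j\in\mathbb R^d$, and put

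$$
\tau_j=20\cdot2^j\varepsilon\,\xi_j,\qquad
p_j=\frac{200\cdot4^j\varepsilon}{\sqrt d}\,P\zeta_j .
$$

Define

$$
f_\sigma(x)=\langle v,x\rangle\Big[\sigma\varepsilon\chi_0(x)+\sum_{j=1}^m\tau_j\big(\chi_j(x)-\chi_{j-1}(x)\big)\Big]+\sum_{j=1}^m\langle p_j,x\rangle\chi_j(x).
$$

Since every $p_j$ is orthogonal to $v$, the score is exactly $\sigma\varepsilon$.

**Admissibility.** Let $\mathcal G$ be the event that $|\xi_j|\le4\cdot2^j$ and $\|\zeta_j\|\le2\sqrt d$ for all $j$. Chebyshev's inequality and the Gaussian tail bound $\mathbb P(\|\zeta_j\|>2\sqrt d)\le e^{-d/2}$ give

$$
\mathbb P(\mathcal G^c)\le\tfrac1{48}+de^{-d/2}\le\tfrac1{24}.
$$

Set $\tau_0=\sigma\varepsilon$, $\tau_{m+1}=0$ and $p_0=0$. Then

$$
f_\sigma=\sum_{j=0}^mF_{g_j,R_j},\qquad g_j=(\tau_j-\tau_{j+1})v+p_j .
$$

On $\mathcal G$ we have $\|g_j\|\le800\cdot4^j\varepsilon=R_j^2/A$. The shells are disjoint, so (11) shows that the Hessian is $1$-Lipschitz. Also $\|\nabla f_\sigma(0)\|\le4\gamma/(3A)\le\gamma$. The Hessian vanishes at zero and outside the ball of radius $R_m$, so its norm is at most $\sqrt\gamma$. In the original units this is $\sqrt{GL_H}$.

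**Indistinguishability.** For a finite $X\subset\mathbb Z^d$, let $V_j$ be the span of its points of norm less than $R_j$. Suppose that every $X$ spanning at most $k$ dimensions has an index $j\in\{1,\dots,m\}$ with

$$
\sqrt d\,\kappa(V_j)\le4^j. \tag{14}
$$

For that index, put $w=P_{V_j^\perp}v/\|P_{V_j^\perp}v\|^2$. Then $\langle w,v\rangle=1$, so $w=v+Pw$ and $\|Pw\|=\kappa(V_j)$. Moreover, $\langle w,x\rangle\chi_j(x)=0$ on $X$.

Let $\Xi_X$ be the following value of the Gaussian variables:

$$
\xi_l=-\frac{2^{-l}}{20}\quad(1\le l\le j),\qquad
\zeta_j=-\frac{\sqrt d\,Pw}{200\cdot4^j},
$$

with all others zero. At this value, the random part of $f_\sigma$ equals

$$
\varepsilon\langle v,x\rangle\chi_0(x)-\varepsilon\langle w,x\rangle\chi_j(x).
$$

On $X$, this is the coefficient of $\sigma$. Furthermore, $\|\Xi_X\|^2\le\frac1{1200}+\frac1{40000}<\frac1{900}$, so Lemma 8 applies with $\eta=1/30$.

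Now condition both distributions on $\mathcal G$. Their transcripts are within total variation distance $\frac1{30}+\frac2{24}<\frac13$, so the sign is identified with probability at most $2/3$. An estimate with the wrong sign has error at least $\varepsilon$. Hence the mean squared error is at least $\varepsilon^2/3$, and the conclusion of Theorem 2 holds.

**The remaining case.** Otherwise, some $X$ violates (14) for every $j$. Choose $x_{t+1}$ to be a shortest point of $X$ outside $U_t$, and continue until $X$ is spanned. Fix $t$ and let $B=\min\{n_{t+1},\gamma\}$.

If $B<4K\varepsilon$, then (13) holds. If not, the largest $j$ with $R_j^2\le B$ lies in $\{1,\dots,m\}$ and satisfies $4^j>B/(4K\varepsilon)$. Since $V_j\subseteq U_t$, we have $\sqrt d\,\kappa(U_t)>4^j$, and (13) holds again. ∎

It remains to rule out (13).

#### A.3.3 Sparse Queries (Second Term)

Let $v$ be any flat vector, and suppose the second term attains the maximum. Put $B=13K\varepsilon\ge1$. Our choice of $c$ gives

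$$
B^{2-2^{-k}}\le\tfrac18\min\{d,\gamma\}. \tag{15}
$$

Assume (13), and put $T_t=1+n_1+\dots+n_t$. We show by induction that $T_t\le B^{2-2^{1-t}}$. This holds for $t=0$.

Suppose it holds for some $t\le k'$. By (15), $T_t\le d/8$. An integer vector $x$ has at most $\|x\|^2$ nonzero coordinates, so $U_t$ is supported on at most $T_t$ coordinates. Flatness gives $\|P_{U_t}v\|^2\le4T_t/d\le1/2$. Hence $d\,\kappa(U_t)^2\le8T_t$, and (13) yields

$$
\min\{n_{t+1},\gamma\}\le12K\varepsilon\sqrt{T_t}\le B^{2-2^{-t}}<\gamma .
$$

Thus $n_{t+1}\le12K\varepsilon\sqrt{T_t}$. Since $\sqrt{T_t}\le\sqrt d\le K\varepsilon$, we obtain

$$
T_{t+1}\le B\sqrt{T_t}\le B^{2-2^{-t}}.
$$

At $t=k'$ this contradicts $n_{k'+1}=\infty$. Together with Section A.3.1, this proves the theorem without its third term for every flat $v$.

#### A.3.4 Dense Queries (Third Term)

Put $\nu(x)=\max\{1,\|x\|^2/d\}$.

**Lemma 10.** There is a flat $v$ such that, for all $1\le t\le d/2$ and all linearly independent $x_1,\dots,x_t\in\mathbb Z^d$,

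$$
\kappa\big(\operatorname{span}(x_1,\dots,x_t)\big)\le\prod_{i=1}^t\big(1000\,\nu(x_i)\big)^2 .
$$

*Proof.* Draw $w$ uniformly from $d^{-1/2}[1/2,1]^d$, and set $v=w/\|w\|$. Since $1/2\le\|w\|\le1$, the vector $v$ is flat, and $\kappa(U)\le1/\operatorname{dist}(w,U)$ for every subspace $U$.

Let $\omega_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball in $\mathbb R^d$. A product of two unit balls lies in a ball of radius $\sqrt2$, so $\omega_t\omega_{d-t}\le2^{d/2}\omega_d$. The density of $w$ is $(2\sqrt d)^d$. For $\dim U=t\le d/2$ and $\delta\le1$, it follows that

$$
\mathbb P\big(\operatorname{dist}(w,U)<\delta\big)\le(2\sqrt d)^d\,\omega_t\,\omega_{d-t}\,\delta^{d-t}\le12^d\delta^{d/2}.
$$

Place a unit cube around each integer point. For $y\ge1$, comparing volumes shows that the number of points with $\nu(x)\le y$ is at most

$$
\omega_d\big(\sqrt{yd}+\sqrt d/2\big)^d\le(39y)^{d/2}.
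$$

Summing over dyadic ranges of $\nu$ gives

$$
\sum_{x\in\mathbb Z^d}\nu(x)^{-d}\le\sum_{l\ge0}(78\cdot2^l)^{d/2}\,2^{-ld}\le2\cdot9^d .
$$

Take $\delta=\prod_i(1000\,\nu(x_i))^{-2}$ and apply a union bound over all tuples. The probability of a violation is at most

$$
12^d\sum_{t\ge1}\big(2\cdot0.009^d\big)^t\le4\cdot0.108^d<1 .
$$

So a suitable $v$ exists. ∎

Fix this $v$, and suppose the third term attains the maximum. That term exceeds $2\sqrt d$ and $\gamma\le2^d$, so $3^k<d$. In particular, $k\le d/2$. Put

$$
\Lambda=\frac{4000K\varepsilon}{\sqrt d}=\tfrac12(\gamma/d)^{3^{-k}}.
$$

Then $\Lambda\ge1000$ and $\Lambda^{3^k}<\gamma/d$.

Assume (13), and put $\Pi_t=\prod_{i\le t}(1000\,\nu(x_i))^2$, with $\Pi_0=1$. We show by induction that $\Lambda\Pi_t\le\Lambda^{3^t}$. This holds for $t=0$. If it holds for some $t\le k'$, then (13) and Lemma 10 give

$$
\frac{\min\{n_{t+1},\gamma\}}{d}\le\frac{\Lambda\Pi_t}{1000}<\frac\gamma d .
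$$

Thus $n_{t+1}$ is finite, and $1000\,\nu(x_{t+1})\le\Lambda\Pi_t$. Consequently $\Lambda\Pi_{t+1}\le(\Lambda\Pi_t)^3\le\Lambda^{3^{t+1}}$. At $t=k'$, the finiteness of $n_{t+1}$ is a contradiction. This completes the proof of Theorem 2. ∎

### A.4 Proof of Corollary 3

Theorem 1 gives the upper bound. For the lower bound, let $k=Q(\varepsilon)$. Since $\varepsilon<\gamma$, the losses $\pm\gamma\langle v,x\rangle$ show that $k\ge1$.

Put $\mu=\min\{d,\gamma\}$. The second term of Theorem 2 gives

$$
\rho\ge c\,\mu^{1/(2^{k+1}-1)}\ge c\,\mu^{3^{-k}}.
$$

The third term gives $\rho\ge c\,(\gamma/\mu)^{3^{-k}}$ when $\gamma\ge d$, and this inequality is trivial when $\gamma<d$. Multiplying the two bounds yields $\rho^2\ge c\,\gamma^{3^{-k}}$. Since $\rho\ge4$, it follows that

$$
3^k\ge c\,\frac{\log\gamma}{\log\rho}.
$$

Together with $k\ge1$, this gives $k\ge c\,\Psi(\varepsilon)$. In the stated special case, $\rho=C_0^2$, so $\Psi(\varepsilon)=\Theta(\log\log\gamma)$. ∎

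### A.5 Proof of Proposition 4

**Part 1.** The functions (12), with $\varepsilon=\|v\|_1/A$, give the lower bound. By (6), the estimator $\sum_iv_i\big(f(e_i)-f(-e_i)\big)/2$ has error at most $\|v\|_1/6$.

**Part 2.** The lower bound is Theorem 2 with $k=1$ and without its third term. For the upper bound, put $N=\gamma^{2/3}\in[1,d/2]$ and $\alpha=N/\sqrt d$. Then $\|\alpha v\|_\infty\le1$ and $\|\alpha v\|_1\le N$. Let $q$ be the stochastic rounding of $\alpha v$, and output

$$
\frac{f(q)-f(-q)}{2\alpha}.
$$

Each coordinate of $q$ has variance at most $2\alpha/\sqrt d$, so the linear error has $L^2$ norm at most $\gamma\sqrt{2/N}$. By Lemma 7, the remainder contributes at most $CN(1+\alpha)/\alpha=C(\sqrt d+N)$. The total is $O(\sqrt d+\gamma^{2/3})$.

**Part 3.** Run the estimator on $f=0$, and put $R^2=\min\{\gamma,d/(8k)\}$. Its queries of norm less than $R$ involve at most $d/8$ coordinates in total. Let $w$ be $v$ with these coordinates set to zero. Flatness gives $\langle w,v\rangle\ge1/2$.

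By (11), the functions $\pm F_{R^2w/A,\,R}$ are admissible, and their Hessians have norm at most $R\le\sqrt\gamma$. Both vanish at every query of the run, so the estimator returns the same value on both. Their scores differ by at least $R^2/A$, so its error on one of them is at least $R^2/(2A)$. ∎
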